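# The Price of Noise: Optimal Scoring of Cheap A/B Tests with Fat Tails and Hidden Ambition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior-mean scoring can align a product team with the owner of a customer experience when the owner sees the distribution of the team's ideas. We ask what any scoring rule can achieve when she does not. In our model, one-shot tests share fixed traffic equally, the owner pays non-negative rewards, and a rule is judged by its worst case over the team's unknown alternatives. Genuine ideas have a negative mean net impact and a power-law right tail with index $\alpha\in(1,3)$. As the cost of an idea vanishes, the best rule secures a limiting fraction $\lambda(\alpha)$ of what the owner could secure if rewards could depend on true impacts. The fraction equals $(\alpha-1)/\alpha$ for $\alpha\ge2$ and solves an extremal problem for $\alpha<2$. It always lies between $1/2$ and $\pi/4$, and both bounds are sharp. The best rules that score each test separately secure $(\alpha-1)/\alpha$ for every $\alpha\in(1,3)$. Retesting launched features with a vanishing amount of extra traffic closes the gap.

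## 1 Introduction

Firms reward product teams for the measured impact of the features they launch. Automation is making features cheap to build, but it does not add customers. Each test therefore receives less traffic, and each reward rests on a noisier estimate.

Kessler (2026) shows where this can lead. If teams are credited with raw estimates, vanishing testing costs push them toward many tests of unambitious ideas. Correctly calibrated posterior means remove the reward to noise. This remedy is derived under two assumptions: impacts are normal, and the experience owner observes the distribution that the team chooses.

Both assumptions matter when tests are cheap. Azevedo et al. (2020) find that impacts at Microsoft Bing have fat tails, and show that many small tests are then efficient. The owner therefore wants the team to run many noisy tests, which is also what a team chasing noise wants. She must tell the two apart from the estimates alone.

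In this paper, we solve the owner's problem in the limit of vanishing costs. The owner knows the distribution of genuine ideas, which has a negative mean net of complexity costs and a tail index $\alpha\in(1,3)$. She does not know what else the team could test, and she maximizes her worst-case payoff. Tests are run once and share traffic equally. She may use any launch rule and pay any non-negative reward. Our benchmark is an owner who learns the true impacts before paying.

We find that the best rule loses between 21 and 50 percent of the benchmark payoff, and we characterize the loss exactly. The form of the best rule changes at $\alpha=2$. Above that value, the owner can do no better asymptotically than pay a share of the raw estimates that clear a high bar. Below it, she does strictly better by auditing the whole distribution of the team's estimates. The loss disappears if she can spend a vanishing amount of extra traffic retesting launched features.

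Our work belongs to the literature on incentives in experimentation. Tetenov (2016) and Bates et al. (2022) design protocols under which testing a null is unprofitable. Soumalias et al. (2026) align incentives by sample splitting, with rewards that can be negative. Liu et al. (2026) derive guarantees under limited liability for one test, a fixed launch rule, and affine contracts that can depend on true value. We optimize over all launch rules and non-negative rewards for a portfolio of endogenous size. Our worst-case criterion, and the square-root formula in Lemma 2, come from Carroll (2015); see also Chassang (2013).

The audit draws on higher criticism (Donoho and Jin, 2004) and on one-sided confidence bounds (Donoho, 1988; Meinshausen and Rice, 2006; Cai et al., 2007; Brennan et al., 2020). Complex analysis has been used before to find the limits of inference about mixtures, for example by Polyanskiy and Wu (2019). Statistical indistinguishability does not by itself settle our question, because rewards can be concentrated on very rare events (Mirrlees, 1999). Our upper bound allows such rewards.

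## 2 Model

We keep the two actors and the timing of Kessler (2026). The experience owner commits to a rule, the product team chooses what to test, and uncertainty is realized. We depart from that model by hiding the team's choice of distribution, replacing its resource budget with an effort cost, and charging rewards to the owner.

### 2.1 Environment

The team runs $N$ tests. Feature $i$ has true impact $\Delta_i$, measured net of complexity costs. The tests share a fixed amount of traffic equally. In suitable units, the estimates are conditionally independent with

$$\hat\Delta_i\mid\Delta\sim\mathcal N(\Delta_i,\tau^2),\qquad \tau^2=N.\tag{1}$$

A *genuine* idea costs the team $\gamma>0$, and its impact is an independent draw from a known distribution $G$. Except in Proposition 4(b), $G$ has a finite mean $\mu$ and, far enough to the right, a density $g$, with

$$\mu<0,\qquad g(\Delta)\sim c\alpha\Delta^{-\alpha-1}\ \text{ as }\Delta\to\infty,\qquad c>0,\quad 1<\alpha<3.\tag{2}$$

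The average idea is thus not worth launching untested. The range of $\alpha$ is the one in which Azevedo et al. (2020) find small tests efficient.

A *rule* specifies launch indicators $L_i\in\{0,1\}$ and a total reward $S\ge0$. Both may depend on $N$, on a message sent by the team before impacts are drawn, on all the estimates, and on randomness drawn after the team acts. This covers menus and priors fitted to the team's own tests. It also covers sample splitting, since split estimates can be simulated from $\hat\Delta_i$.

### 2.2 Product Team's Problem

A *plan* consists of a number of tests $N$, a joint distribution of impacts with finite mean, and a cost $k\ge0$. The owner observes $N$ but not the rest of the plan. The team chooses a plan and a message to maximize

$$\Pi_P=E(S)-k.$$

The team can always test $N\ge0$ genuine ideas at cost $\gamma N$. Let $\bar\Pi$ be its best payoff from these plans. We consider rules under which $\bar\Pi$ is finite and attained. The team may also have other plans, and it uses one only if it pays at least $\bar\Pi$.

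### 2.3 Experience Owner's Problem

The owner's payoff is $\Pi_E=E(\sum_i\Delta_iL_i)-E(S)$. The *guarantee* of a rule is

$$\inf\{\Pi_E:\ \text{plans and messages with }\Pi_P\ge\bar\Pi\}.\tag{3}$$

Let $\Gamma(\gamma)$ be the supremum of the guarantee over all rules. We compare it with two other suprema.

- $\Gamma^{\rm obs}(\gamma)$ is the benchmark. The reward, but not the launch decisions, may also depend on the true impacts.
- $\Gamma^{\rm sep}(\gamma)$ restricts the owner to *test-by-test* rewards $S=\sum_is_i(\hat\Delta_i)$ with $s_i\ge0$. The functions $s_i$ may depend on $N$, the message and the randomization. This class includes raw scoring and posterior-mean scoring under any fixed prior, with any non-negative launch threshold.

## 3 Theoretical Results

We present four results, with proofs in Appendix A. The first concerns posterior-mean scoring, which credits a test with the positive part of $E_G(\Delta_i\mid\hat\Delta_i)$.

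**Proposition 1 (Posterior-mean scoring pays for placebos):** Under (1) and (2), fix any $\Delta_0\le0$. As $N\to\infty$, the expected credit of a feature with impact $\Delta_0$, divided by that of a genuine idea, converges to
$$1-\left(\frac{\alpha-1}{\alpha}\right)^{(\alpha-1)/2}>0.$$

A correct prior makes credit accurate on average over genuine ideas. It still pays a fixed fraction of that credit to features with no upside.

Our main result asks how well any rule can do. Put $\zeta(\alpha)=\sqrt\alpha$ for $2\le\alpha<3$. For $1<\alpha<2$, let $\mathcal U$ be the set of subharmonic functions $u$ on the complex plane such that

$$u(x+iy)\le\frac{y^2}{2}\ \text{ for all }x,y,\qquad u(x)\le\psi(x):=\frac{\alpha-1}{2}-\frac{\min(x^2,\alpha)}{4}\ \text{ for }x\ge0,\tag{4}$$

and put $\zeta(\alpha)=\sup\{x\ge0:\ u(x)=0\text{ for some }u\in\mathcal U\}$.

**Proposition 2 (The best possible rule):** Under (1) and (2),
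$$\lim_{\gamma\to0}\frac{\Gamma(\gamma)}{\Gamma^{\rm obs}(\gamma)}=\lambda(\alpha):=\frac{\alpha-1}{\zeta(\alpha)^2}.$$
For every $\alpha\in(1,3)$, we have $1/2\le\lambda(\alpha)\le\pi/4$. Moreover, $\lambda(2)=1/2$, and $\lambda(\alpha)\to\pi/4$ as $\alpha\downarrow1$.

To interpret this, measure impacts in units of $\tau\sqrt{\log N}$. The value of testing comes from ideas larger than $\sqrt{\alpha-1}$. The owner can verify only those larger than $\zeta$. The team could omit the ideas in between at a negligible cost in expected reward, so the owner cannot pay it for producing them.

In (4), $u$ is the logarithmic size of a change in the distribution of estimates. The first constraint reflects normal noise, and the second says that the change is hidden by sampling error. The bound $\lambda\ge1/2$ corresponds to counting large estimates, as in Meinshausen and Rice (2006).

The optimal rules are simple. For $\alpha<2$, the owner fixes $N$ and checks whether the empirical distribution of the estimates lies in a band around the one that $G$ predicts. If so, she launches the features above a cutoff and pays a fixed bonus. If not, she launches and pays nothing. For $\alpha\ge2$, she launches features above a bar just over $\sqrt\alpha$, and pays a share of the raw estimates above a slightly higher bar. Up to subpolynomial factors, this is the bar at which a placebo's reward falls to $\gamma$, in the spirit of Tetenov (2016).

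**Proposition 3 (Scoring tests one at a time):** Under (1) and (2),
$$\lim_{\gamma\to0}\frac{\Gamma^{\rm sep}(\gamma)}{\Gamma^{\rm obs}(\gamma)}=\frac{\alpha-1}{\alpha}.$$
Thus, test-by-test rules are asymptotically optimal if and only if $\alpha\ge2$.

When $\alpha<2$, a portfolio contains many valuable ideas. Together they leave a visible trace, even when each could individually be noise. Test-by-test rules ignore that trace, and their share of the benchmark tends to zero as $\alpha\downarrow1$.

**Proposition 4 (When the loss disappears):**

(a) Under (1) and (2), suppose that the reward may also depend on an independent retest of each launched feature. As $\gamma\to0$, there are rules whose extra traffic tends to zero and whose guarantee is at least $(1-o(1))\Gamma^{\rm obs}(\gamma)$.

(b) Under (1), if $G$ is instead normal with negative mean and positive variance, then $\Gamma(\gamma)/\Gamma^{\rm obs}(\gamma)\to1$.

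A retest concentrates traffic on the few features that launch, which splitting each test's sample cannot do. With normal impacts, the efficient number of tests stays bounded, so incentives become free as $\gamma\to0$.

## 4 Numerical Illustration

The table evaluates the limits in Propositions 1–3. The first row is close to the tail index that Azevedo et al. (2020) estimate at Bing. The last two columns are shares of the benchmark.

| $\alpha$ | Relative credit of a placebo | Best test-by-test rule | Best rule |
|---|---|---|---|
| 1.3 | 0.20 | 0.23 | between 0.50 and 0.79 |
| 1.5 | 0.24 | 0.33 | between 0.50 and 0.79 |
| 2.0 | 0.29 | 0.50 | 0.50 |
| 2.5 | 0.32 | 0.60 | 0.60 |

At $\alpha=1.3$, the audit more than doubles the limiting guarantee of the best test-by-test rule.

## 5 Limitations

Our results are limits, and we give no rates. The cutoffs grow like $\sqrt{\log N}$, so convergence may be slow. We have no closed form for $\lambda(\alpha)$ when $\alpha<2$.

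The model is also restrictive. Both actors are risk neutral, the owner knows $G$, and the worst case lets the team's alternatives be costless. Traffic is split equally, and Proposition 4(a) shows that richer designs can do better. Finally, the loss relies on rewards being both non-negative and costly to the owner. If they were free, she could add a large constant to a score with penalties.

## A Appendix: Proof of Claims

Let $\phi$ and $\Phi$ be the standard normal density and CDF. Write $\theta_i=\Delta_i/\tau$ and $X_i=\hat\Delta_i/\tau=\theta_i+Z_i$, and put

$$\ell=\log N,\qquad \varepsilon=N^{-\alpha/2},\qquad M_N=\frac{c\alpha}{\alpha-1}\,N\tau\varepsilon\,\ell^{(1-\alpha)/2}.$$

The letters $C$ and $\eta$ denote positive constants that may change from line to line. They, and all $o(\cdot)$ terms, are uniform in the impacts and the rule. Inequalities are for large $N$. We write $E_\theta$ for expectation given the impacts, and $E_G$ for expectation under independent draws from $G$.

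Let $G_N$ be the law of $\theta_i$ for a genuine idea. Its density is $g_N(\theta)=(1+o(1))c\alpha\varepsilon\theta^{-\alpha-1}$ uniformly on $[1,\infty)$. Hence, for fixed $s>0$,

$$N\tau\int_{\theta>s\sqrt\ell}\theta\,dG_N\sim s^{1-\alpha}M_N.\tag{5}$$

An error of $\varepsilon N^{-\eta}$ per test, in units of $\tau$, is therefore $o(M_N)$ in total.

Let $f=G_N*\phi$, $F(x)=\int_x^\infty f$, and $b(x)=\max(e^{-x^2/2},\varepsilon)$. The mass of $G_N$ on $[-1,1]$ and on $[x+1,x+2]$ gives

$$f(x)\ge\tfrac12\phi(|x|+1)\ \text{ for all }x,\qquad f(x)\ge\frac{\varepsilon}{C(1+x)^{\alpha+1}}\ \text{ for }x\ge0.\tag{6}$$

For $x\ge0$ we also have

$$F(x)\le\Phi(1-x)+C\varepsilon\le N^{o(1)}b(x),\qquad \sqrt{b(x)/N}=\varepsilon N^{\psi(x/\sqrt\ell)}.\tag{7}$$

For a distribution $G'$ with normalized law $G'_N$, put $h(x)=\int\theta\phi(x-\theta)\,dG'_N$. The largest expected launched impact from $N$ independent draws is $V_N(G')=N\tau\int h_+$. Write $V_N=V_N(G)$.

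**Lemma 1 (Value of testing):**

(a) If $s>\sqrt{\alpha-1}$, then $N\tau\int\theta\,\Phi(\theta-s\sqrt\ell)\,dG_N\sim s^{1-\alpha}M_N$. The same holds with the integral restricted to $\theta>1$ or to $\theta\ge3$.

(b) Let $0<s<\sqrt{\alpha-1}$. Suppose that $G'_N\le2G_N$, and that $G'_N$ is a constant multiple of $G_N$ on $(-\infty,1)$, with the constant at least one. Then
$$V_N(G')\le N\tau\int_{\theta>s\sqrt\ell}\theta\,dG'_N+o(M_N).$$

In particular, $V_N\sim(\alpha-1)^{(1-\alpha)/2}M_N$, as in Azevedo et al. (2020).

*Proof:* (a) Impacts $\theta\le1$ contribute at most $E|\Delta|\,\tau^{-1}\Phi(1-s\sqrt\ell)\le\varepsilon N^{-\eta}$ in absolute value. For fixed $\delta>0$, those in $[1,(s-\delta)\sqrt\ell]$ also contribute at most $\varepsilon N^{-\eta}$. Above $(s+\delta)\sqrt\ell$, the factor $\Phi$ tends to one uniformly. Apply (5) and let $\delta\to0$.

(b) Split $h=h_0+h_1+h_2$ according to whether $\theta<1$, $1\le\theta\le s\sqrt\ell$, or $\theta>s\sqrt\ell$. Each ratio $h_j/\phi$ is an integral of $\theta e^{x\theta-\theta^2/2}$, so it is nondecreasing in $x$. At $x=3\sqrt\ell$,
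$$E_G\big(\Delta e^{x\theta-\theta^2/2};\ \Delta<\tau\big)\to\mu<0.$$
This follows from dominated convergence on $\Delta\le\tau/\ell$, and from the bound $e^xE_G(\Delta;\Delta>\tau/\ell)\to0$ on the rest. Hence $h_0\le-\phi/(C\tau)$ for $x\le3\sqrt\ell$.

Fix $s'\in(s,\sqrt{\alpha-1})$. Since $h_1\le C\varepsilon=o(\phi(s'\sqrt\ell)/\tau)$, we have $h_0+h_1<0$ at $s'\sqrt\ell$, and thus to its left. Therefore
$$\int(h_0+h_1)_+\le\int_{s'\sqrt\ell}^\infty h_1+\Phi(1-3\sqrt\ell)\le\varepsilon N^{-\eta}.$$
Adding $\int h_2$ proves (b). The last claim follows by letting $s\to\sqrt{\alpha-1}$ in (a) and (b). $\square$

Fix a class of rules. Call $s>0$ *payable* if, for all large $N$, the class contains launch decisions and a reward $T\ge0$ with

$$E_\theta T\le E_\theta\sum_i\Delta_iL_i+o(M_N)\ \text{ for all }\theta,\qquad E_GT\ge(s^{1-\alpha}-o(1))M_N.\tag{8}$$

Call $s$ *imitable* if, for all large $N$, there is a distribution $G'$ with two properties. First, $V_N(G')\le(s^{1-\alpha}+o(1))M_N$. Second, $E_{G'}S\ge(1-o(1))E_GS-o(1)$ for all rewards $S$ in the class that satisfy

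$$E_\theta S\le N+\tau\sum_i(\theta_i)_+\quad\text{for all }\theta.\tag{9}$$

**Lemma 2 (Guarantees):** Let $N_\gamma$ be the real solution of $M_N=\gamma N$, and let $K=\max_{0\le t\le1}(t^{(3-\alpha)/4}-t^{1/2})^2$. As $\gamma\to0$, the best guarantee in the class is at least $(Ks^{-2}-o(1))\gamma N_\gamma$ if $s$ is payable. It is at most $(Ks^{-2}+o(1))\gamma N_\gamma$ if $s$ is imitable.

*Proof:* Put $v=s^{1-\alpha}M_N$ and $k=\gamma N$. If $N/N_\gamma\to t\in(0,\infty)$, then
$$\frac{(\sqrt v-\sqrt k)_+^2}{\gamma N_\gamma}\to s^{-2}\left((s^2t)^{(3-\alpha)/4}-(s^2t)^{1/2}\right)_+^2.\tag{10}$$
The maximum of the right side over $t$ is $Ks^{-2}$.

Suppose that $s$ is payable. Take $N=\lfloor tN_\gamma\rfloor$ for the maximizing $t$, and let $a=\sqrt{k/v}<1$. Pay $aT$ if exactly $N$ tests are run. Otherwise, launch and pay nothing. Then $\bar\Pi=aE_GT-k>0$. Any plan in (3) runs $N$ tests and has $ET\ge E_GT-k/a$. By (8),
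$$\Pi_E\ge(1-a)(v-k/a)-o(M_N)=(\sqrt v-\sqrt k)^2-o(M_N).$$

Suppose that $s$ is imitable, and take rules with positive guarantees along a sequence $\gamma\to0$. Then $\bar\Pi>0$, since otherwise running no tests would qualify in (3). Fix the number $N$ and the message of the team's best genuine plan. That plan qualifies in (3), so $k\le E_GS\le V_N$, and the guarantee is at most $V_N$.

Pass to a subsequence with $N/N_\gamma\to t\in[0,\infty]$. The case $t=\infty$ contradicts $k\le V_N$. If $t=0$, the guarantee is $o(\gamma N_\gamma)$. So let $0<t<\infty$, in which case $k$ and $V_N$ have the same order.

Consider the costless plan with deterministic impacts $\tau\theta$. Either $E_\theta S<\bar\Pi\le V_N\le N$, or this plan qualifies in (3) and so $E_\theta S\le\tau\sum_i(\theta_i)_+$. Thus (9) holds. It follows that $E_{G'}S\ge\bar\Pi+k'$ for some $k'=(1-o(1))k$.

Now consider the costless plan that draws all impacts from $G'$ with probability $\bar\Pi/E_{G'}S$, and otherwise sets them all to zero. It pays the team at least $\bar\Pi$. It gives the owner at most
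$$\frac{\bar\Pi}{\bar\Pi+k'}V_N(G')-\bar\Pi\le\left(\sqrt{V_N(G')}-\sqrt{k'}\right)_+^2,$$
where we maximized over $\bar\Pi\ge0$. Apply (10). $\square$

**Lemma 3 (The extremal function):** Let $1<\alpha<2$ and write $w=x+iy$.

(a) $\mathcal U$ has a largest element $U\ge-1/4$. It is nonincreasing in $x$, equals $y^2/2$ for $x<\zeta$, and is negative at real $x>\zeta$. Also, $U(x+iy)\le\psi(x)+o(1)$ as $y\to0$, uniformly in $x\ge0$.

(b) If $0<x_0<\zeta$, and $v$ is subharmonic on $\{x>x_0\}$ and satisfies (4) there, then $v\le U$ there.

(c) $4/\pi\le\zeta^2/(\alpha-1)\le2$, and this ratio tends to $4/\pi$ as $\alpha\downarrow1$.

*Proof:* We use standard facts on subharmonic functions (Ransford, 1995, Chapters 2 and 3).

(a) The constant $-1/4$ lies in $\mathcal U$. Let $P$ be the Poisson integral, on the upper half-plane, of the bounded Lipschitz function $\min(\psi(x_+),0)$. By the maximum principle in a strip, every $u\in\mathcal U$ satisfies $u\le P(x+i|y|)+|y|$ for $|y|\le1$. This majorant is uniformly continuous and at most $\psi$ on $[0,\infty)$. The upper semicontinuous regularization $U$ of $\sup\mathcal U$, which is subharmonic, therefore lies in $\mathcal U$ and obeys the stated bound as $y\to0$.

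The set $\mathcal U$ is closed under $u(w)\mapsto u(\bar w)$ and under $u(w)\mapsto u(w+t)$ for $t>0$. So $U$ is even in $y$ and nonincreasing in $x$. On the real line, it vanishes to the left of $\zeta$ and is negative to the right.

Define the upper semicontinuous function
$$U^\circ(x+iy)=\frac{y^2}{2}+\max_{|t|\le|y|}\left(U(x+it)-\frac{t^2}{2}\right).$$
Fix a point $x_1+iy_1$ with maximizer $t$. If $|t|=|y_1|$, then $U^\circ\ge U$, with equality at that point. If $|t|<|y_1|$, then near that point $U^\circ$ is at least $U(w+i(t-y_1))$ plus an affine function of $y$, again with equality at the point. In both cases the local sub-mean inequality holds. Hence $U^\circ\in\mathcal U$, so $U(x+iy)\ge y^2/2+U(x)$. This gives $U=y^2/2$ for $x<\zeta$.

(b) By (a), $\max(v,U)=U$ on $\{x_0<x<\zeta\}$. Extending $\max(v,U)$ by $U$ to the whole plane therefore gives an element of $\mathcal U$.

(c) The upper bound holds because $\psi(x)<0$ when $x^2>2(\alpha-1)$. For the lower bound, put $z=\sqrt{4(\alpha-1)/\pi}$ and
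$$\Omega=\{x>0,\ x^2-y^2>z^2\}\setminus[\sqrt2z,\infty).$$
Using the principal square root, define
$$u_0(w)=\frac12\operatorname{Re}\int_z^w\left(\sqrt{2z^2-t^2}-t\right)dt\quad\text{on }\Omega.$$
Extend $u_0$ continuously to the slit $[\sqrt2z,\infty)$, and by $y^2/2$ elsewhere.

On the hyperbola bounding $\Omega$, we have $\sqrt{2z^2-w^2}=\bar w$. The gradient of $u_0$ there is $(0,y)$, so $u_0$ is $C^1$ across the hyperbola. On both sides of the slit, its derivative in $|y|$ is $\frac12\sqrt{x^2-2z^2}\ge0$. Thus $u_0$ is subharmonic.

In $\Omega$, the number $2z^2-w^2$ has a smaller real part than $w^2$ and the opposite imaginary part. Hence $\operatorname{Re}\sqrt{2z^2-w^2}<x$, so $\partial_xu_0<0$. This gives $u_0\le y^2/2$, and $u_0(x)<0$ for $x>z$.

Finally, $u_0(x)+x^2/4$ is nondecreasing on $[0,\infty)$. Direct integration shows that it equals $\pi z^2/8=(\alpha-1)/2$ on the slit. So $u_0\in\mathcal U$ and $\zeta\ge z$.

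For the limit, rescale every function by $u\mapsto u(\sqrt{\alpha-1}\,w)/(\alpha-1)$. Then $u_0$ and $\Omega$ no longer depend on $\alpha$, and $\psi$ decreases to $1/2-x^2/4$ as $\alpha\downarrow1$. So $U$ decreases to a subharmonic function $U_1\ge u_0$.

The difference $U_1-u_0$ is subharmonic in $\Omega$, non-positive on $\partial\Omega$, and $O(1+|w|^2)$. Each of the upper and lower halves of $\Omega$ lies in a sector of angle $\pi/4$, and the difference is bounded above on its boundary. By Phragmén–Lindelöf it is bounded above in $\Omega$, and then the maximum principle makes it non-positive. Hence $U_1(x)<0$ for $x>2/\sqrt\pi$, which proves the limit. $\square$

Let $\hat F(x)$ be the share of the $X_i$ that exceed $x$. The *audit* is the event
$$\mathcal A=\left\{|\hat F(x)-F(x)|\le\ell^2\sqrt{(F(x)+1/N)/N}\ \text{ for all }x\right\}.$$
Fix $s_0>\sqrt{\alpha-1}$ and put $z=s_0\sqrt\ell$. Launch feature $i$ if $\mathcal A$ occurs and $X_i>z$. The launched impact is $\tau(Y_0+Y_1)1_{\mathcal A}$, where
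$$Y_0=\sum_{\theta_i\le1}\theta_i1(X_i>z),\qquad Y_1=\sum_{\theta_i>1}\theta_i1(X_i>z).$$

**Lemma 4 (The audit):**

(a) $\Pr_G(\mathcal A^c)\le e^{-\ell^2/C}$, and $\tau E_G(Y_11_{\mathcal A})\sim s_0^{1-\alpha}M_N$.

(b) $\tau|E_\theta(Y_01_{\mathcal A})|=o(M_N)$ uniformly in $\theta$.

(c) If $\alpha<2$ and $s_0<\zeta<s$, then $T=s^{1-\alpha}M_N1_{\mathcal A}$ satisfies (8).

*Proof:* By Bernstein's inequality, a sum of independent indicators with mean $m$ deviates from $m$ by more than $\frac12\ell^2\sqrt{m+1}$ with probability at most $e^{-\ell^2/C}$.

(a) Apply this at the points where $NF$ is an integer, and interpolate by monotonicity. The second claim follows from Lemma 1(a) and Hölder's inequality, since $\Delta_+$ has a finite moment of some order above one.

(b) Suppose first that $\Pr_\theta(\mathcal A)\le N^{-4}$. Since $|Y_0|\le\sum_i(1+|Z_i|)$, Cauchy–Schwarz gives $|E_\theta(Y_01_{\mathcal A})|\le2/N$, which suffices.

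Now suppose that $\Pr_\theta(\mathcal A)>N^{-4}$. Let $Q$ be the empirical distribution of the $\theta_i$. For any measure $H$, write $F_H(x)=\int\Phi(\theta-x)\,dH$. For each $x$, some sample both passes the audit and satisfies the Bernstein bound around $F_Q(x)$. Hence $|\sqrt{F_Q+1/N}-\sqrt{F+1/N}|\le\ell^2/\sqrt N$, and so
$$|F_Q-F|\le3\ell^4\sqrt{(F+1/N)/N}.\tag{11}$$

The functions $e^{-x^2/2}$ and $xe^{-x^2/2}$ have bounded variation. Their means under $\mathcal N(\theta,1)$ are constant multiples of $e^{-\theta^2/4}$ and $\theta e^{-\theta^2/4}$. By (11), the integrals of the latter two functions under $Q$ and $G_N$ differ by at most $N^{-1/2+o(1)}$. Since $\int|\theta|\,dG_N=O(N^{-1/2})$, both $H=Q$ and $H=G_N$ satisfy
$$\int\min(\theta^2,1)\,dH+\left|\int_{|\theta|\le1}\theta\,dH\right|\le N^{-1/2+o(1)}.\tag{12}$$

Put $q_i=\Pr_\theta(\mathcal A,\ X_i>z)$. Let $j$ minimize $|\theta_j|$, and consider any $i\ne j$ with $|\theta_i|\le1$. The audit is symmetric in the tests, so exchanging $\theta_i$ and $\theta_j$ turns $q_i$ into $q_j$. On $[-1,1]^2$, the derivatives of $q_i$ in $\theta_i$ and $\theta_j$ are $E(Z_i;\mathcal A,X_i>z)$ and $E(Z_j;\mathcal A,X_i>z)$. Each is at most $\phi(z-1)$ in absolute value. Thus $|q_i-q_j|\le4\phi(z-1)|\theta_i|$.

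We also have $q_j\le\phi(z-1)$, and $|\theta_i|q_i\le\phi(z)$ when $\theta_i<-1$. Summing and using (12),
$$|E_\theta(Y_01_{\mathcal A})|=\Big|\sum_{\theta_i\le1}\theta_iq_i\Big|\le N^{1/2+o(1)}\phi(z-1)\le N\varepsilon N^{-\eta}.$$

(c) The second part of (8) follows from (a). For the first part, (b) lets us assume that $\Pr_\theta(\mathcal A)>N^{-4}$. Put $m=s^{1-\alpha}M_N/\tau=N^{1-\alpha/2-o(1)}$. We claim that
$$E_\theta Y_1\ge(1-o(1))m.\tag{13}$$

Let $Q^1$ and $G^1$ be the restrictions of $Q$ and $G_N$ to $\theta>1$. If $F_{Q^1}(z)>\varepsilon$, then $E_\theta Y_1\ge N\varepsilon\ge m$. Otherwise, consider the entire function
$$\Psi(w)=\varepsilon^{-1}\big(F_{Q^1}-F_{G^1}\big)(w\sqrt\ell).$$
Integrating $\phi$ along a horizontal line gives $|\Phi(a+iy)|\le e^{y^2/2}\Phi(a)$. Hence $|\Psi(x+iy)|\le CN^{y^2/2}$ for $x\ge s_0$.

For $x\ge0$, Taylor's theorem gives
$$\Phi(\theta-x)1(\theta\le1)=\Phi(-x)+\phi(x)\,\theta\,1(|\theta|\le1)+O\big(\min(\theta^2,1)e^{-x^2/4}\big).$$
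Integrate this against $Q-G_N$. Using (7), (11), (12) and $1/N\le\varepsilon$, we get $|\Psi(x)|\le N^{\psi(x)+o(1)}$ for $x\ge0$.

Lemma 3(b) therefore applies to $\ell^{-1}\log|\Psi|$ minus a constant that is $o(1)$. It gives $|\Psi(x)|\le N^{U(s)+o(1)}\le N^{-\eta}$ for $x\ge s$. Thus $F_{Q^1}(x)\sim F_{G^1}(x)\sim c\varepsilon x^{-\alpha}$ uniformly on $[s\sqrt\ell,\ell]$.

By the mean value theorem, some $x_1\in[s\sqrt\ell,s\sqrt\ell+1]$ has $|F'_{Q^1}(x_1)|\le F_{Q^1}(s\sqrt\ell)$. The truncated-normal formula then gives
$$\frac{E_\theta Y_1}{N}\ge\int\theta\,\Phi(\theta-x_1)\,dQ^1=x_1F_{Q^1}(x_1)+\int_{x_1}^\infty F_{Q^1}+F'_{Q^1}(x_1)\ge(1-o(1))\frac mN.$$
This proves (13).

Since $\theta\,\Phi(z-\theta)\le z+1$, we have $\operatorname{Var}_\theta Y_1\le(z+1)E_\theta Y_1$. Because $m$ grows polynomially, Chebyshev's inequality shows that $Y_1\ge(1-o(1))m$ with probability $1-o(1)$. Hence $E_\theta(Y_11_{\mathcal A})\ge m\Pr_\theta(\mathcal A)-o(m)$. Together with (b), this gives (8). $\square$

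**Lemma 5 (Two bars):** Every $s>\sqrt\alpha$ is payable by test-by-test rules.

*Proof:* Fix $s_0\in(\sqrt\alpha,s)$, and launch feature $i$ if $X_i>s_0\sqrt\ell$. Its expected launched impact, in units of $\tau$, is $v(\theta)=\theta\,\Phi(\theta-s_0\sqrt\ell)$. The credit $X_i1(X_i>s\sqrt\ell)$ has mean
$$t(\theta)=\theta\,\Phi(\theta-s\sqrt\ell)+\phi(\theta-s\sqrt\ell).$$
There are three cases.

- If $\theta<1$, both $|v(\theta)|$ and $t(\theta)$ are at most $2\phi(s_0\sqrt\ell-1)\le\varepsilon N^{-\eta}$.
- If $1\le\theta\le s_0\sqrt\ell$, then $\phi(\theta-s\sqrt\ell)\le N^{-\eta}\phi(\theta-s_0\sqrt\ell)\le C\sqrt\ell\,N^{-\eta}v(\theta)$ by Mills' ratio.
- If $\theta>s_0\sqrt\ell$, then $\phi(\theta-s\sqrt\ell)\le1\le Cv(\theta)/\sqrt\ell$.

Thus $t\le(1+C/\sqrt\ell)v$ on $[1,\infty)$. The reward $T=(1+C/\sqrt\ell)^{-1}\tau\sum_iX_i1(X_i>s\sqrt\ell)$ satisfies the first part of (8). The second part follows from Lemma 1(a). $\square$

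**Lemma 6 (Rare events do not help):** Let $\nu$ be a signed measure on $[1,\infty)$ with total mass $\bar\nu\ge0$, and put $d=\nu*\phi$. Suppose that, for some $\eta>0$,
$$-N^{-\eta}G_N\le\nu\le G_N,\qquad|d|\le N^{-\eta}f,\qquad \frac{d^2}{f}\le\frac{N^{-1-\eta}}{(1+|x|)^3}.\tag{14}$$
Let $G'_N=(1+\bar\nu)G_N-\nu$. Then every reward $S\ge0$ based on the estimates and satisfying (9) has $E_GS\le e^{1/\ell}E_{G'}S+o(1)$.

*Proof:* Average over the owner's randomization, so that $S$ is a function of $X$. The measure $G'_N$ is a probability measure, and $\bar\nu\le C\varepsilon$. Under $G'$, the density of $X_i$ is $f'=f(1-\xi)$, where $\xi=d/f-\bar\nu$ and $|\xi|\le N^{-\eta}$.

Put $m=\ell^3$. According to whether the likelihood ratio exceeds $e^{1/\ell}$, we have the pointwise bound
$$\prod_if(x_i)\le e^{1/\ell}\prod_if'(x_i)+e^{-\ell^2}\prod_if(x_i)(1-\xi(x_i))^{-m}.\tag{15}$$
Since $m|\xi|\to0$, we have $(1-\xi)^{-m}\le1+m\xi+Cm^2\xi^2$. By (14), it follows that $f(1-\xi)^{-m}\le H*\phi$, where
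$$H=(1-m\bar\nu+Cm^2\bar\nu^2)G_N+m\nu+Cm^2N^{-1-\eta}(1+|\theta|)^{-3}d\theta.$$
The measure $H$ is non-negative. Its mass is $1+o(1/N)$ because $\varepsilon^2=N^{-\alpha}$, and $\int\theta_+\,dH\le C$.

Integrate $S$ against (15). By (9), the last term contributes at most
$$e^{-\ell^2}\int E_\theta S\,dH^{\otimes N}\le CN^{3/2}e^{-\ell^2}=o(1).\qquad\square$$

**Lemma 7 (Hidden deviations):** Every $s<\sqrt\alpha$ is imitable for test-by-test rules. Every $s<\zeta$ is imitable for the class of all rules based on the estimates.

*Proof:* We use $G'_N=(1+\bar\nu)G_N-\nu$ for two choices of $\nu$.

*Step 1: Deleting ideas.* Let $s<s'<\sqrt\alpha$, and let $\nu$ be the restriction of $G_N$ to $[1,s\sqrt\ell]$. Then $d(x)\le C\varepsilon\phi(x-1)$ for $x<0$, and $d(x)\le C\varepsilon e^{-(x-s\sqrt\ell)_+^2/2}$ for $x\ge0$.

Apply the first bound in (6) for $x\le s'\sqrt\ell$, and the second beyond that point. This gives $d\le N^{-\eta}f$. So $f'\ge(1-N^{-\eta})f$, and $E_{G'}S\ge(1-N^{-\eta})E_GS$ for every test-by-test reward. Lemma 1(b) and (5) give $V_N(G')\le(s^{1-\alpha}+o(1))M_N$. This proves the first claim.

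If $\alpha\ge2$, then $\varepsilon\le1/N$, and $d^2/f\le N^{-\eta}d$ gives (14). Lemma 6 proves the second claim in this case. From now on, let $\alpha<2$.

*Step 2: Adding slack.* Fix $s<s'<z<\zeta$ and $r>0$ with $z+4r<\zeta$. For $t<1$ close to one, put $u(w)=t^{-2}U(t(w+r))$. By Lemma 3(a), $-1\le u\le y^2/2$, and $u=y^2/2$ for $x<z+3r$.

For $x\ge0$,
$$t^{-2}\psi(t(x+r))=\max\left(\frac{\alpha-1}{2t^2}-\frac{(x+r)^2}{4},\ \frac{\alpha-2}{4t^2}\right)\le\psi(x)-3\beta$$
for some fixed $\beta\in(0,1/2)$. By the last claim of Lemma 3(a), $u\le\psi(x)-2\beta$ within distance $1/\ell$ of any $x\ge0$.

*Step 3: An entire function.* We use Theorem 4.4.2 of Hörmander (1990) in one variable. If $\varphi$ is subharmonic on $\mathbb C$ and $\int|\omega|^2e^{-\varphi}<\infty$, then $\partial v/\partial\bar w=\omega$ has a solution with
$$\int|v|^2e^{-\varphi}(1+|w|^2)^{-2}\le\int|\omega|^2e^{-\varphi}.$$

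Let $B(w)=e^{-\beta\ell(w-z)^2/2}$, and define the subharmonic function
$$W=(1-2\beta)u-\frac\beta2\operatorname{Re}(w-z)^2+\frac\beta8\left(|w-z|^2-r^2\right).$$
Replacing $u$ by $y^2/2$ gives the upper bound
$$\overline W=\left(\frac12-\frac{3\beta}8\right)y^2-\frac{3\beta}8(x-z)^2-\frac{\beta r^2}8.$$

Let $\chi$ be a smooth cutoff that equals one on $|w-z|\le r$ and vanishes on $|w-z|\ge2r$. Apply the theorem with $\varphi=2\ell W$ and $\omega=B\,\partial\chi/\partial\bar w$. On the support of $\omega$ we have $|B|\le e^{\ell W}$, so $\int|\omega|^2e^{-\varphi}\le C$.

The functions $D=\chi B-v$ and $D-B=(\chi-1)B-v$ are entire, and $|(1-\chi)B|\le e^{\ell\overline W}$. The sub-mean inequality on discs of radius $1/\ell$ gives $|D-B|\le C\ell e^{C|w|}e^{\ell\overline W}$. Hence
$$|D-B|\le N^{-\eta}\exp\left(\ell\left[\left(\tfrac12-\tfrac\beta4\right)y^2-\tfrac\beta4(x-z)^2\right]\right).\tag{16}$$

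Near real $x\ge z+3r$, we have $D=-v$ and $(1-2\beta)u\le u+2\beta\le\psi(x)$. The same argument, now with $W$, gives
$$|D(x)|\le N^{\psi(x)-\eta}e^{-\beta\ell(x-z)^2/4}.\tag{17}$$
For $0\le x\le z+3r$, (17) follows from (16), because $\psi(z+3r)>0$ by Lemma 3(c).

*Step 4: Deconvolving.* Define
$$q(\theta)=\sqrt{\frac{\beta}{2\pi}}\,\operatorname{Re}\int D\left(z+\frac{\theta+iy}{\sqrt\ell}\right)\phi(y)\,dy.$$
With $B$ in place of $D$, this is the normal density $q_0$ with mean zero and variance $1/\beta-1$. So (16) gives $|q-q_0|\le N^{-\eta}e^{-\beta\theta^2/4}$.

The two-dimensional standard normal law is rotation invariant. The mean value property, with integrability supplied by (16), therefore gives
$$q*\phi(x)=\sqrt{\beta/2\pi}\,\operatorname{Re}D(z+x/\sqrt\ell).$$
Since $\psi$ is nonincreasing, (17) implies that
$$|q*\phi(x-t)|\le N^{\psi(x/\sqrt\ell)-\eta}e^{-\beta(x-t)^2/4}\qquad\text{for }x\ge0,\ \ 0\le t\le z\sqrt\ell.\tag{18}$$

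*Step 5: The deviation.* Fix $0<s_-<\min(s,\sqrt{\alpha-1})$ and a small $\delta>0$. Let $\nu$ be the restriction to $[1,\infty)$ of the signed density
$$\tilde\nu(\theta)=\left(1-\frac\delta2\right)\int_{s_-\sqrt\ell/2}^{z\sqrt\ell}q(\theta-t)\,g_N(t)\,dt.$$
For $\theta\ge1$ and $t$ in this range, $g_N(t)/g_N(\theta)=(1+o(1))(\theta/t)^{\alpha+1}$ and $\theta/t=1+O(|\theta-t|/\sqrt\ell)$. By Step 4, $-N^{-\eta}G_N\le\nu\le G_N$, and $\nu\ge(1-\delta)G_N$ on $[s_-\sqrt\ell,s'\sqrt\ell]$. In particular, $\bar\nu>0$.

For $x\ge0$, (7) and (18) bound $|\tilde\nu*\phi(x)|$ by
$$N^{-\eta}\sqrt{b(x)/N}\;e^{-\beta(x-z\sqrt\ell)_+^2/4}.$$
The part of $\tilde\nu$ below one contributes at most $C\varepsilon e^{-(x-1)_+^2/2}$, which obeys the same bound. So $|d|$ obeys it too.

By (6), $f(x)\ge N^{-o(1)}b(x)(1+x)^{-\alpha-1}$. Since $Nb\ge N\varepsilon\ge1$, (14) holds for $x\ge0$. For $x<0$, it follows from $|d|\le C\varepsilon\phi(x-1)\le C\varepsilon f$. Thus Lemma 6 applies.

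Finally, Lemma 1(b) at $s_-$ gives
$$V_N(G')\le\left(s'^{\,1-\alpha}+\delta s_-^{1-\alpha}+o(1)\right)M_N.$$
This is at most $s^{1-\alpha}M_N$ when $\delta$ is small. $\square$

**Proof of Proposition 1:** Let $h$ correspond to $G$. The credit for an estimate $X=x$ is $\tau h_+(x)/f(x)$. The ratio in question is therefore the mean of $\phi(x-\Delta_0/\tau)/f(x)$ under the probability density proportional to $h_+$. By the argument in Lemma 1(b), $h(0)\le-1/(C\tau)+C\varepsilon<0$, so this density lives on $x>0$.

For $s>\sqrt{\alpha-1}$, the increasing function $h/\phi$ is at least $-E|\Delta|/\tau+\varepsilon N^{s^2/2-o(1)}>0$ at $s\sqrt\ell$. By Lemma 1, the mass above $s\sqrt\ell$ thus tends to $(\sqrt{\alpha-1}/s)^{\alpha-1}$.

On $[0,2\sqrt\ell]$, we have $\phi(x-\Delta_0/\tau)\sim\phi(x)$ and
$$1-o(1)\le\frac{f(x)}{\phi(x)}\le e^{x/\ell}+e^{x^2/2}G_N(\theta>1/\ell).$$
So the integrand is bounded there, and tends to one uniformly on $[0,s\sqrt\ell]$ when $s<\sqrt\alpha$. By (6), it tends to zero uniformly on $[s\sqrt\ell,\infty)$ when $s>\sqrt\alpha$. Letting $s\to\sqrt\alpha$ from both sides gives the claim. $\square$

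**Proof of Proposition 2:** In the benchmark, the reward $T=\tau Y_11_{\mathcal A}$ is allowed. By Lemma 4(a) and (b), every $s_0>\sqrt{\alpha-1}$ is payable. By Lemma 1, $\sqrt{\alpha-1}$ is imitable with $G'=G$. Lemma 2 gives
$$\Gamma^{\rm obs}(\gamma)\sim\frac{K\gamma N_\gamma}{\alpha-1}.\tag{19}$$

Now consider rules based on the estimates. If $\alpha\ge2$, every $s>\zeta$ is payable by Lemma 5. If $\alpha<2$, this follows from Lemma 4(c), since $\zeta>\sqrt{\alpha-1}$ by Lemma 3(c). Every $s<\zeta$ is imitable by Lemma 7. Hence $\Gamma(\gamma)\sim K\gamma N_\gamma/\zeta^2$, and dividing by (19) gives the limit.

The claims about $\lambda$ follow from Lemma 3(c) when $\alpha<2$, and from $1/2\le(\alpha-1)/\alpha<2/3$ when $\alpha\ge2$. $\square$

**Proof of Proposition 3:** Lemmas 2, 5 and 7 give $\Gamma^{\rm sep}(\gamma)\sim K\gamma N_\gamma/\alpha$. Divide by (19). The limit equals $\lambda(\alpha)$ when $\alpha\ge2$. When $\alpha<2$, it is below $1/2\le\lambda(\alpha)$. $\square$

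**Proof of Proposition 4:** (a) Launch as in Lemma 4. On $\mathcal A$, at most $N^{1-\eta}$ features launch. Retest each with $\ell^2$ times its original traffic, which yields $X_i'\sim\mathcal N(\theta_i,\ell^{-2})$. The extra traffic is at most a share $\ell^2N^{-\eta}\to0$ of the total. Put
$$T=\frac{\tau}{1+1/\ell}\sum_iL_iX_i'\,1(X_i'>2).$$

The mean of $X_i'1(X_i'>2)$ is at most $e^{-\ell^2/2}$ if $\theta_i\le1$, and at most $(1+1/\ell)\theta_i$ if $\theta_i>1$. Hence $E_\theta T\le\tau E_\theta(Y_11_{\mathcal A})+o(1)$, and Lemma 4(b) gives the first part of (8). The mean is at least $\theta_i\Phi(\ell)$ if $\theta_i\ge3$, so Lemmas 1(a) and 4(a) give the second part with $s=s_0$. Apply Lemma 2, let $s_0$ decrease slowly to $\sqrt{\alpha-1}$, and compare with (19).

(b) For normal $G$, the posterior mean is normal with mean $\mu<0$ and variance $O(1/N)$. So $V_N\to0$, and $V_N$ has a positive maximum $V^*$ at some $N^*$. The team's best genuine plan qualifies in (3), so $\Gamma\le\Gamma^{\rm obs}\le V^*$.

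Require $N^*$ tests, and launch feature $i$ with probability $p(\hat\Delta_i)$. Here $p$ is a smooth approximation to the optimal cutoff rule that vanishes on $(-\infty,0]$ and has bounded derivative. Its value $V_p$ under $G$ can be made arbitrarily close to $V^*$.

By Stein's (1981) identity, used in this way by Chen et al. (2025),
$$T=\sum_i\left(\hat\Delta_i\,p(\hat\Delta_i)-\tau^2p'(\hat\Delta_i)\right)$$
is unbiased for the launched impact under every plan. It is bounded below by a constant $-C$. Pay $\sqrt\gamma\,(T+C)$. For small $\gamma$, every plan in (3) has expected launched impact at least $V_p-\sqrt\gamma N^*$. The guarantee is therefore at least
$$(1-\sqrt\gamma)(V_p-\sqrt\gamma N^*)-C\sqrt\gamma,$$
which tends to $V_p$. $\square$
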